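# Exact Limits of the Storage–Transport Trade-off in Brownian Resource Systems: Two Nodes with Finite Storage and $n$ Nodes Facing Shortage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Khatana, Mani and Salapaka derived scaling laws for two Brownian storage nodes joined by a link of capacity $U$. We find the limits that no transport policy can improve, assuming independent noises of equal volatility and lossless links. For two driftless nodes, we give the best probability of avoiding both shortage and overflow as an explicit series, valid for all capacities and horizons. For $n$ fully connected nodes with equal link capacities and a common drift $\mu$, we solve the problem in which only shortage counts. Under optimal transport, the worst deficit over the whole horizon has the law of the largest *terminal* stock in a reflected system. For $\mu>0$ and an infinite horizon, this law is a sum of $n$ independent exponential variables, which extends the two-company formulas of McKean–Shepp and Grandits to every $n$. In that setting, the reserve needed beyond full pooling stays bounded as the failure tolerance vanishes if and only if $U>\mu$.

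## 1. Introduction

A facility with uncertain supply and demand can hold stock or draw on its neighbors. Both options are costly, so a designer needs to know how much of one can replace the other. Dey et al. [1] pose this question for two Brownian nodes that must avoid shortage and overflow during a horizon $T$ with probability $1-\delta$. They show that a benchmark storage $N^{(\infty)}$ is asymptotically feasible with link capacity of order $T^{-1/2+\epsilon}$. For small $\delta$, it is infeasible with capacity of order $T^{-1/2-\epsilon}$.

This article asks how far such guarantees can be improved. We consider (i) the exact optimum of the two-node problem, (ii) the exact reserve that $n$ nodes need against shortage, and (iii) the sense in which a finite link capacity can match full pooling.

### 1.1 Related Work

The closest exact results concern two companies, an infinite horizon and shortage alone. In our notation, McKean and Shepp [2] found the optimal survival probability for $U=\mu$, and Grandits [3] found it for $U<\mu$. Optimality of bang-bang transfers between two nodes appears in [1,4].

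Under bang-bang transport the stocks form a rank-based diffusion. Its stationary gaps are independent exponentials [5], and it is related to the attractive delta Bose gas [6]. We need its first-passage law. For one node, Siegmund's duality between absorption and reflection [7] supplies that law, and we construct such a duality for $n$ interacting nodes.

Several ingredients come from elsewhere. Our duality function was suggested by the moments of the exponential Brownian functionals that describe stationary half-space KPZ growth [8]. A related identity between boundary conditions for that equation is in [9]. Our proofs use neither result. The contour integral in Proposition 1 is the half-line formula of Borodin, Bufetov and Corwin [10], which we verify for our diffusion. The two-node solution uses the path-swapping argument of Karlin and McGregor [11].

In summary, we know of no earlier exact solution of the problem in [1], nor of the shortage problem for $n\ge3$. Our contributions are as follows.

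1) We solve the two-node problem of [1] for all parameters (Theorem 1).

2) We solve the shortage problem on a uniform complete network for every size, common drift, finite horizon and initial stock (Theorem 2).

3) For positive drift and an infinite horizon, we identify the required reserve as a quantile of a sum of independent exponentials, and locate a threshold at $U=\mu$ (Theorem 3 and Corollary 3.1).

Sections 2 and 3 set up the problems, Section 4 states the results, and Section 5 compares them with known cases. The appendices contain the proofs.

## 2. System Model

There are $n\ge2$ nodes, and each pair is joined by a link of capacity $U>0$. The stock at node $i$ is

$$X_i(t)=x_i+\mu t+\sigma W_i(t)-\sum_{j\ne i}\int_0^t u_{ij}(s)\,ds,\qquad u_{ij}=-u_{ji},\quad |u_{ij}|\le U. \tag{1}$$

Here $W$ is a standard $n$-dimensional Brownian motion. A policy $u$ is progressively measurable for a filtration in which $W$ is Brownian. The model of [1] is the case $n=2$, $\mu=0$. Removing or weakening links only removes policies, so our lower bounds on storage and reserve hold for every network whose link capacities are at most $U$.

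We take $\sigma=1$ throughout. For general $\sigma$, divide stocks, capacities and drift by $\sigma$. Write $\mathbf 1=(1,\dots,1)$ and

$$V(x)=U\sum_{i<j}|x_i-x_j|,\qquad b_i(x)=U\sum_j\operatorname{sgn}(x_j-x_i).$$

Thus $-b(x)$ belongs to the subdifferential $\partial V(x)$.

## 3. Problem Formulation

Fix $\delta\in(0,1)$. In the *storage problem*, $\mu=0$ and $0<T<\infty$. Set

$$P_N=\sup_{x,u}\mathbb P\big[X(t)\in(0,N)^n\text{ for all }t\le T\big],\qquad N^\star=\min\{N:P_N\ge1-\delta\}.$$

For $n=2$, this is the design problem of [1].

In the *reserve problem*, only shortage is a failure, $\mu$ is any real number, and $T=\infty$ is allowed when $\mu>0$. Set

$$\rho(x,T)=\sup_u\mathbb P\big[X(t)\in(0,\infty)^n\text{ for all }t\le T\big],\qquad R^\star=\min\Big\{\sum_ix_i:\rho(x,T)\ge1-\delta\Big\}.$$

## 4. Solution Methodology

### 4.1 Fundamental Limits

Under every policy, the total stock is a Brownian motion with drift $n\mu$ and variance rate $n$. Hence $N^\star\ge N_{\rm pool}$, the least $N$ for which the total, started at $nN/2$, stays in $(0,nN)$ with probability $1-\delta$. Likewise, for $\mu>0$ and $T=\infty$,

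$$R^\star\ge R_{\rm pool}=\frac{\ln(1/\delta)}{2\mu}.$$

The two-node benchmark of [1] is $N^{(\infty)}=2\sqrt{T\ln(2/\delta)}$. By the reflection principle, the pooled failure probability at this storage is at most

$$4\,\mathbb P\big[W_1(1)>\sqrt{2\ln(2/\delta)}\,\big]<\delta. \tag{2}$$

So $N^{(\infty)}>N_{\rm pool}$, and attaining the benchmark is a weaker requirement than matching the pooled system.

### 4.2 Optimal Transport Policy

The bang-bang policy $u_{ij}=U\operatorname{sgn}(X_i-X_j)$ gives

$$dX=(\mu\mathbf 1+b(X))\,dt+dW. \tag{3}$$

The drift is bounded and measurable, so (3) has a unique strong solution [12]. The next lemma turns any exact computation for (3) into a bound on all policies.

**Lemma 1.** *In both problems, the bang-bang policy is optimal from every initial stock. In the storage problem, $x=\frac N2\mathbf 1$ is an optimal initial stock. In the reserve problem, it is optimal to divide a given total equally.*

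*Proof.* See Appendix A. ∎

### 4.3 Exact Storage for Two Nodes

For $g>0$, list the following roots of

$$k\sin k+g\cos k=0.$$

The first is $k_0=\mathrm i\kappa$, where $\kappa>0$ solves $\kappa\tanh\kappa=g$. For $j\ge1$, let $k_j$ be the unique root in $((j-\frac12)\pi,j\pi)$. Define the real numbers

$$\lambda_j=k_j^2,\qquad c_j=\cos k_j,\qquad \nu_j=\frac12+\frac{\sin2k_j}{4k_j},$$

and, for $s>0$,

$$F(g,s)=\sum_{0\le i<j}\frac{2(\lambda_j-\lambda_i)(c_i-c_j)(e^{-g}-c_ic_j)}{\nu_i\nu_j\big[(\lambda_j-\lambda_i)^2+2g^2(\lambda_i+\lambda_j)+g^4\big]}\,e^{-(g^2+\lambda_i+\lambda_j)s}. \tag{4}$$

Extend $F$ to $g=0$ by continuity.

**Theorem 1.** *Let $n=2$ and $\mu=0$. For all finite $N,U,T>0$,*

$$P_N=F\big(UN,\;T/N^2\big).$$

**Corollary 1.1.** *In the setting of Theorem 1:*

*(a) $N^\star$ is the unique solution of $F(UN,T/N^2)=1-\delta$, and $N^\star>N_{\rm pool}$ for every finite $U$.*

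*(b) There is a least $g_\delta\in[0,\infty)$ with $F\big(g_\delta,1/(4\ln(2/\delta))\big)\ge1-\delta$. For every $T$, the storage $N^{(\infty)}$ is feasible if and only if*

$$U\ge\frac{g_\delta}{2\sqrt{T\ln(2/\delta)}}.$$

*Proof.* Both statements are proved in Appendix B. ∎

Part (b) settles the borderline order $T^{-1/2}$, which Theorems 1 and 2 of [1] do not cover. Part (a) shows that their benchmark cannot be replaced by the true pooled minimum at any finite horizon.

### 4.4 Exact Reserve for $n$ Nodes

We introduce a second system. It starts empty, has the opposite drift, and is replenished just enough to remain nonnegative:

$$dZ=(-\mu\mathbf 1+b(Z))\,dt+dW'+dL,\qquad Z(0)=0,\quad Z\in[0,\infty)^n. \tag{5}$$

Here $W'$ is a standard Brownian motion. Each $L_i$ is continuous and nondecreasing, and grows only when $Z_i=0$. Girsanov's theorem gives existence and uniqueness in law. Define

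$$\Theta(x,z)=2U\sum_{i,j}(z_i-x_j)^+,\qquad \Psi(x,z)=e^{\Theta(x,z)}\prod_i\mathbb 1\{z_i<x_i\}.$$

**Theorem 2.** *For all $n\ge2$, $U>0$, $\mu\in\mathbb R$, $0<T<\infty$ and $x\in(0,\infty)^n$,*

$$\rho(x,T)=\mathbb E\,\Psi(x,Z(T)). \tag{6}$$

*In particular,*

$$\rho(y\mathbf 1,T)=\mathbb P\big[\max_iZ_i(T)<y\big], \tag{7}$$

*and $R^\star$ is the $(1-\delta)$-quantile of $n\max_iZ_i(T)$.*

For the process (3) started at zero, (7) says that

$$\sup_{t\le T}\,\max_i\,(-X_i(t))\ \overset{d}{=}\ \max_iZ_i(T).$$

For a single node, this is Lévy's identity between a running maximum and a reflected Brownian motion. The following density makes (6) an explicit integral. Put

$$\Phi(z)=\mu\sum_iz_i+V(z),\qquad \gamma=\frac{n\mu^2}2+\frac{U^2(n^3-n)}6,\qquad A=(n-1)U-\mu.$$

**Proposition 1.** *The density of $Z(T)$ on $[0,\infty)^n$ is $e^{-\gamma T-\Phi(z)}G(T,z)$. Here $G$ is symmetric in $z$ and, for $z_1\ge\dots\ge z_n$,*

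$$G(t,z)=\int\prod_{i<j}\frac{w_i^2-w_j^2}{(w_i-2U)^2-w_j^2}\ \prod_i\frac{2w_i}{w_i+A}\,e^{tw_i^2/2-z_iw_i}\,\frac{dw_i}{2\pi\mathrm i}. \tag{8}$$

*The contours are upward lines $\operatorname{Re}w_i=a_i$, with $a_n>\max(0,-A)$ and $a_i>a_{i+1}+2U$.*

*Proof.* See Appendix D. ∎

Theorem 2 rests on a counting identity.

**Lemma 2.** *Suppose the $2n$ numbers $x_i,z_i$ are distinct, and set*

$$p=\nabla_x\Theta+\mu\mathbf 1+b(x),\qquad q=\nabla_z\Theta-\mu\mathbf 1+b(z).$$

*Then $|p|=|q|$ in the Euclidean norm. Moreover, $p_i+q_i=0$ if $z_i<x_i$ and none of the other numbers lies between them.*

*Proof.* Read the numbers in decreasing order. Form a walk from height zero that steps up at each $x_j$ and down at each $z_j$. Let $\ell_k=\mu+U(2k+1-n)$.

Suppose $a$ coordinates of $x$ and $a'$ coordinates of $z$ lie strictly above the current number. If that number is $x_j$, then

$$p_j=-2Ua'+\mu+U(2a-n+1)=\ell_{a-a'}.$$

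If it is $z_j$, then

$$q_j=2U(n-a)-\mu+U(2a'-n+1)=-\ell_{a-a'-1}.$$

So a step from $k$ to $k+1$ contributes $\ell_k$ to $p$, and a step from $k+1$ to $k$ contributes $-\ell_k$ to $q$. The walk ends at zero, so it makes these two steps equally often. This gives $|p|=|q|$. The second claim is the case of an up-step followed immediately by a down-step. ∎

To prove Theorem 2, we apply the generators of $X$ and $Z$ to $\Psi$ and subtract. The second derivatives of $\Theta$ cancel because $\Theta$ is a sum of functions of the differences $z_i-x_j$. The first part of Lemma 2 removes the remaining regular terms. The second part removes the terms on the discontinuities $z_i=x_i$. Appendix C gives the full proof.

The same law also controls the storage problem for $n$ nodes.

**Corollary 2.1.** *Let $\mu=0$ and $h=\mathbb P[\max_iZ_i(T)\ge N/2]$. For all $n\ge2$ and finite $N,U,T>0$,*

$$2h-h^2\le1-P_N\le2h.$$

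*Proof.* See Appendix E. ∎

Thus every policy fails with probability at least $2h-h^2$, and the bang-bang policy comes within $h^2$ of this bound.

### 4.5 Critical Transport Capacity

**Theorem 3.** *Let $n\ge2$ and $\mu,U>0$. For every $x\in(0,\infty)^n$,*

$$\rho(x,\infty)=\Big(\prod_{k=0}^{n-1}2(\mu+kU)\Big)\int_0^{x_1}\!\!\cdots\int_0^{x_n}e^{\Theta(x,z)-2\Phi(z)}\,dz_n\cdots dz_1. \tag{9}$$

*If $E_1,\dots,E_n$ are independent exponential variables of mean one, then*

$$\rho(y\mathbf 1,\infty)=\mathbb P\Big[\sum_{k=1}^n\frac{E_k}{r_k}<y\Big],\qquad r_k=2k\big(\mu+(n-k)U\big). \tag{10}$$

*Hence, for $T=\infty$, $R^\star$ is the $(1-\delta)$-quantile of $n\sum_kE_k/r_k$.*

*Proof.* See Appendix F. ∎

The quantity $r_k/2$ is the largest drift that a group of $k$ nodes can receive. The term $k=n$ contributes $E_n/(2\mu)$ to the total, which is exactly the law of the pooled deficit. Limited transport adds one independent term for each smaller group size.

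**Corollary 3.1.** *Fix $n\ge2$ and $\mu,U>0$, and let $T=\infty$. As $\delta\to0$,*

$$\begin{aligned}
R^\star-R_{\rm pool}&\to\frac1{2\mu}\sum_{k=1}^{n-1}\ln\frac{kU+\mu}{kU-\mu}&&\text{if }U>\mu,\\
R^\star-R_{\rm pool}&=\frac{\ln\ln(1/\delta)}{2\mu}+O(1)&&\text{if }U=\mu,\\
R^\star/R_{\rm pool}&\to\frac{n\mu}{\mu+(n-1)U}>1&&\text{if }U<\mu.
\end{aligned}$$

*Proof.* See Appendix F. ∎

## 5. Consistency Checks

As $g\to0$, we have $\lambda_j\to j^2\pi^2$, $c_j\to(-1)^j$, $\nu_0\to1$, and $\nu_j\to\frac12$ for $j\ge1$. The series (4) then begins

$$\frac{16}{\pi^2}e^{-\pi^2s}-\frac{32}{3\pi^2}e^{-5\pi^2s}+\cdots.$$

These are the first terms of the square of the one-node survival series, as required for disconnected nodes.

For $n=2$, $U\ne\mu$ and $m=\min(x_1,x_2)$, the integral (9) equals

$$1-e^{-2(\mu+U)m}-\frac{U+\mu}{U-\mu}\,e^{-2\mu(x_1+x_2)}\big(1-e^{-2(U-\mu)m}\big).$$

Letting $U\to\mu=\frac12$ gives $1-e^{-2m}-2me^{-x_1-x_2}$, the formula of McKean and Shepp [2].

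## 6. Conclusion

The two-node storage problem and the reserve problem on uniform complete networks have explicit optimal values. These values bound every policy and are attained by bang-bang transport. With positive drift and an infinite horizon, the cost of limited transport is a sum of independent exponentials, and its high-reliability behavior changes at $U=\mu$ for every $n$. For three or more nodes with both shortage and overflow, we have obtained the bounds of Corollary 2.1 but no exact formula.

## Appendix A. Proof of Lemma 1

Let $K$ be $(0,N)^n$ or $(0,\infty)^n$, and let $x\in K$. It suffices to treat $T<\infty$, since the infinite-horizon probabilities are decreasing limits.

**A discrete upper bound.** Put $\Delta=T/m$ and $\xi_k=\mu\Delta\mathbf 1+W(k\Delta)-W((k-1)\Delta)$. Let $\mathcal D$ be the set of feasible net inflow vectors. It is compact, convex and invariant under permutations. Define

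$$v_m=\mathbb 1_{\bar K},\qquad v_{k-1}(y)=\mathbb 1_{\bar K}(y)\,\mathbb E\max_{d\in\mathcal D}v_k(y+\xi_k+\Delta d).$$

Every policy satisfies $X(k\Delta)\in X((k-1)\Delta)+\xi_k+\Delta\mathcal D$. By backward induction, its survival probability is at most $v_0(x)$.

Each $v_k$ is upper semicontinuous, symmetric and log-concave. Indeed, maximizing over translates by a convex set preserves log-concavity. So does Gaussian convolution, since marginals of log-concave functions are log-concave [13].

**The maximizer.** Among the maximizers of $v_k$ on $y+\Delta\mathcal D$, choose $y'$ of least Euclidean norm. Suppose $y_i'>y_j'$ and the flow from $i$ to $j$ is below $U$. A small extra transfer gives a convex combination of $y'$ and its transposition. This does not decrease $v_k$ and strictly decreases the norm, a contradiction.

Therefore $y'\in y-\Delta\,\partial V(y')$. So $y'$ is the unique minimizer $J(y)$ of $\frac12|\cdot-y|^2+\Delta V(\cdot)$. With $Y_0=x$ and $Y_k=J(Y_{k-1}+\xi_k)$, we obtain

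$$v_0(x)=\mathbb P[Y_k\in\bar K\text{ for all }k\le m]. \tag{11}$$

**The limit.** Let $d_k\in-\partial V(Y_k)$ be the inflow used in step $k$. Interpolate the $Y_k$ by solving (1) with this constant inflow during step $k$, and let $X$ solve (3). Monotonicity of $\partial V$ gives $\langle X-Y_k,b(X)-d_k\rangle\le0$. Hence, during step $k$,

$$\frac d{dt}|X(t)-Y(t)|^2\le2\langle Y_k-Y(t),\,b(X(t))-d_k\rangle\le C|Y_k-Y(t)|.$$

By uniform continuity of $W$ on $[0,T]$, we get $Y\to X$ uniformly, almost surely.

By Girsanov's theorem, the law of $X$ on $[0,T]$ is equivalent to that of $x+W$. So almost surely $X$ either stays in $K$ or leaves $\bar K$. It follows that (11) converges to the survival probability of (3), which proves optimality.

The limit is symmetric and log-concave in $x$, so averaging $x$ over permutations does not decrease it. In the storage problem it is also invariant under $x\mapsto N\mathbf 1-x$, so the center is optimal. ∎

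## Appendix B. Proof of Theorem 1 and Corollary 1.1

Start (3) at $\frac N2\mathbf 1$ and set

$$S(t)=\frac{(X_1+X_2)(N^2t/2)-N}{N},\qquad D(t)=\frac{|X_1-X_2|(N^2t/2)}{N}.$$

Then $S$ is a standard Brownian motion, and $D$ is an independent reflected Brownian motion with drift $-g$, where $g=UN$. With $s=T/N^2$, survival means $D<1-|S|$ on $[0,2s]$.

**A determinant.** Let $B,B'$ be independent driftless Brownian motions reflected in $[0,1]$, started at $0$ and $1$. Let $\Lambda,\Lambda'$ be their reflection terms at $0$. Before they meet, $B$ does not touch $1$ and $B'$ does not touch $0$. Removing the drift of $D$ by Girsanov's theorem therefore gives

$$P_N=e^{-g^2s}\,\mathbb E\big[e^{g(\Lambda+\Lambda')(2s)-gB(2s)};\ B<B'\text{ on }[0,2s]\big].$$

Let $H(a,\cdot)$ be the density of $B(2s)$, started at $a$ and weighted by $e^{g\Lambda(2s)}$. By the Feynman–Kac formula, $H$ is the heat kernel of $\frac12\partial^2$ with boundary conditions $\varphi'(0)+g\varphi(0)=0$ and $\varphi'(1)=0$. The eigenfunctions are $\varphi_j(a)=\cos k_j(1-a)$, with squared norms $\nu_j$. Thus

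$$H(a,d)=\sum_{j\ge0}e^{-\lambda_js}\varphi_j(a)\varphi_j(d)/\nu_j,$$

and the series converges absolutely and uniformly.

Swapping the two paths after their first meeting preserves their law and $\Lambda+\Lambda'$. Consequently

$$P_N=e^{-g^2s}\iint_{0<d<a<1}e^{-gd}\big[H(0,d)H(1,a)-H(0,a)H(1,d)\big]\,dd\,da.$$

Since $\varphi_j(0)=c_j$, $\varphi_j(1)=1$ and $\int_d^1\varphi_j=\varphi_j'(d)/\lambda_j$, this becomes

$$P_N=\sum_{i<j}\frac{c_i-c_j}{\nu_i\nu_j}\,e^{-(g^2+\lambda_i+\lambda_j)s}\Big(\frac\alpha{\lambda_j}-\frac\beta{\lambda_i}\Big). \tag{12}$$

Here, for fixed $i<j$, we write $\alpha,\beta,m_0,m_1$ for the integrals over $[0,1]$ of $e^{-ga}$ times $\varphi_i\varphi_j'$, $\varphi_i'\varphi_j$, $\varphi_i\varphi_j$, $\varphi_i'\varphi_j'$, respectively.

**The coefficients.** Differentiate each of these four integrands and integrate over $[0,1]$. With $c=c_ic_j$, this gives

$$\begin{aligned}
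m_1-\lambda_jm_0-g\alpha&=gc,& m_1-\lambda_im_0-g\beta&=gc,\\
\alpha+\beta-gm_0&=e^{-g}-c,& \lambda_i\alpha+\lambda_j\beta+gm_1&=g^2c.
\end{aligned}$$

Put $\lambda_\pm=\lambda_j\pm\lambda_i$ and

$$Q=\lambda_-^2+2g^2\lambda_++g^4=\big(g^2+(k_j+k_i)^2\big)\big(g^2+(k_j-k_i)^2\big).$$

The two factors are positive for $i\ge1$ and are nonreal conjugates for $i=0$, so $Q>0$. With $\omega=(e^{-g}-c)/Q$, elimination yields

$$\alpha+\beta=(\lambda_-^2+g^2\lambda_+)\,\omega,\qquad \alpha-\beta=\lambda_-(\lambda_++g^2)\,\omega.$$

Hence $\lambda_i\alpha-\lambda_j\beta=\frac12\lambda_-(\lambda_+^2-\lambda_-^2)\,\omega=2\lambda_i\lambda_j\lambda_-\omega$. The last factor in (12) is therefore $2\lambda_-\omega$, which proves Theorem 1.

**Corollary 1.1.** The law of $X-\frac N2\mathbf 1$ does not depend on $N$ and is equivalent to Wiener measure. So $P_N$ increases continuously and strictly from $0$ to $1$. With positive probability, a node fails while the total stays in $(0,2N)$. This proves (a).

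For a standard Brownian motion $\widetilde W$ independent of $S$, we may write

$$D(t)=\sup_{t'\le t}\big(\widetilde W(t)-\widetilde W(t')-g(t-t')\big).$$

This is nonincreasing in $g$ and tends to zero uniformly on $[0,2s]$ as $g\to\infty$. Thus $F(g,s)$ increases to the pooled survival probability. It is continuous in $g\ge0$ by Girsanov's theorem. At $N=N^{(\infty)}$ we have $s=1/(4\ln(2/\delta))$, and the limit exceeds $1-\delta$ by (2). This proves (b). ∎

## Appendix C. Proof of Theorem 2

Let $X$ solve (3) from $x$, and let $\tau$ be its exit time from $(0,\infty)^n$. By Lemma 1, $\rho(x,T)=\mathbb P[\tau>T]$. Let $Z$ solve (5) independently of $X$. Constants $C$ may depend on $n,U,\mu,T$, but not on $\varepsilon$.

**Smoothing.** Choose a smooth nondecreasing function $\eta_\varepsilon$ that is $0$ on $(-\infty,0]$ and $1$ on $[\varepsilon,\infty)$, with $\eta_\varepsilon'\le2/\varepsilon$. Set

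$$I_\varepsilon=\prod_i\eta_\varepsilon(x_i-z_i),\qquad \Theta_\varepsilon=2U\sum_{i,j}\int_{-\infty}^{z_i-x_j}\eta_\varepsilon,\qquad \Psi_\varepsilon=I_\varepsilon e^{\Theta_\varepsilon}.$$

For $x,z\in[0,\infty)^n$, we have $\Psi_\varepsilon\to\Psi$ pointwise and $e^{\Theta_\varepsilon}\le e^{C|z|}$. Also, $\Psi_\varepsilon=0$ if some $x_i=0$.

The two generators are

$$\mathcal A=\tfrac12\Delta_x+(\mu\mathbf 1+b(x))\cdot\nabla_x,\qquad \widehat{\mathcal A}=\tfrac12\Delta_z+(-\mu\mathbf 1+b(z))\cdot\nabla_z.$$

Suppose the $2n$ coordinates are distinct. Both drift vectors then have squared norm $2\gamma$. Moreover,

$$\nabla_zI_\varepsilon=-\nabla_xI_\varepsilon,\qquad \Delta_xI_\varepsilon=\Delta_zI_\varepsilon,\qquad \Delta_x\Theta_\varepsilon=\Delta_z\Theta_\varepsilon.$$

Define $p^\varepsilon,q^\varepsilon$ as in Lemma 2, with $\Theta_\varepsilon$ in place of $\Theta$. Then

$$(\mathcal A-\widehat{\mathcal A})\Psi_\varepsilon=e^{\Theta_\varepsilon}\Big[\tfrac12I_\varepsilon\big(|p^\varepsilon|^2-|q^\varepsilon|^2\big)+\sum_i(p_i^\varepsilon+q_i^\varepsilon)\,\partial_{x_i}I_\varepsilon\Big].$$

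The vectors $p^\varepsilon,q^\varepsilon$ are bounded uniformly in $\varepsilon$. Let $\mathcal B_2$ be the set where two of the $2n$ coordinates are within $\varepsilon$ of each other. Outside $\mathcal B_2$, these vectors equal $p,q$, and the first term vanishes by Lemma 2.

Let $\mathcal B_3$ be the set where some $z_i$ has two of the other $2n-1$ coordinates within distance $2\varepsilon$. If $\partial_{x_i}I_\varepsilon\ne0$, then $0<x_i-z_i<\varepsilon$. Outside $\mathcal B_3$, it follows that $x_i$ and $z_i$ are adjacent, $p_i^\varepsilon=p_i$ and $q_i^\varepsilon=q_i$. So the second term vanishes there, again by Lemma 2. We conclude that

$$|(\mathcal A-\widehat{\mathcal A})\Psi_\varepsilon|\le Ce^{C|z|}\big(\mathbb 1_{\mathcal B_2}+\varepsilon^{-1}\mathbb 1_{\mathcal B_3}\big). \tag{13}$$

On the face $z_i=0$ we have $\partial_{z_i}\Theta_\varepsilon=0$, and so

$$|\partial_{z_i}\Psi_\varepsilon|\le C\varepsilon^{-1}e^{C|z|}\,\mathbb 1\{x_i<\varepsilon\}. \tag{14}$$

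**Interpolation.** Put $f(s,t)=\mathbb E[\Psi_\varepsilon(X(s),Z(t));\tau>s]$. Since $\Psi_\varepsilon$ vanishes when some $x_i=0$, this equals $\mathbb E\Psi_\varepsilon(X(s\wedge\tau),Z(t))$.

Apply Itô's formula to $f(T-t,t)-f(0,t)$ and to $f(s,T-s)-f(s,0)$. The stochastic integrals have mean zero, because $\sup_{t\le T}|Z(t)|$ has all exponential moments. Integrating the two identities over $[0,T]$ and subtracting gives

$$\begin{aligned}
\int_0^T\big(f(t,0)-f(0,t)\big)\,dt={}&\iint_{s,t>0,\ s+t<T}\mathbb E\big[(\mathcal A-\widehat{\mathcal A})\Psi_\varepsilon(X(s),Z(t));\tau>s\big]\,ds\,dt\\
&-\sum_i\int_0^T\mathbb E\Big[\int_0^{T-s}\partial_{z_i}\Psi_\varepsilon(X(s),Z(t))\,dL_i(t);\ \tau>s\Big]ds.
\end{aligned} \tag{15}$$

**The error terms.** Let $\mathbb P_0$ be the law under which the coordinates of $X$ are driftless Brownian motions and those of $Z$ are driftless reflected Brownian motions, all independent. The drifts are bounded, so $d\mathbb P/d\mathbb P_0$ on $[0,T]$ has all moments. By Hölder's inequality, every event $\mathcal E$ determined by time $T$ satisfies

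$$\mathbb E\big[e^{C|Z(t)|};\mathcal E\big]\le C\,\mathbb P_0(\mathcal E)^{3/4}.$$

Under $\mathbb P_0$, the $2n$ coordinates of $(X(s),Z(t))$ are independent, with densities at most $(s\wedge t)^{-1/2}$. They are almost surely distinct. The probabilities of $\mathcal B_2$ and $\mathcal B_3$ are at most $C\varepsilon(s\wedge t)^{-1/2}$ and $C\varepsilon^2(s\wedge t)^{-1}$, respectively. Since $(s\wedge t)^{-3/4}$ is integrable, (13) bounds the first term on the right of (15) by $C(\varepsilon^{3/8}+\varepsilon^{1/2})$.

Let $\phi_s$ be the centered Gaussian density of variance $s$. The reflection principle gives

$$\mathbb P_0[X_i(s)<\varepsilon,\ \tau>s]\le\int_0^\varepsilon\big(\phi_s(x_i-a)-\phi_s(x_i+a)\big)\,da\le C\varepsilon^2/s.$$

Also $\mathbb E\int_0^Te^{C|Z|}\,dL_i<\infty$. By (14) and the independence of $X$ and $Z$, the second term of (15) is bounded in absolute value by

$$C\varepsilon^{-1}\int_0^T(\varepsilon^2/s)^{3/4}\,ds\le C\varepsilon^{1/2}.$$

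**The limit.** Let $\varepsilon\to0$. Since $\Psi(\cdot,0)=1$ on $(0,\infty)^n$, dominated convergence gives

$$\int_0^T\mathbb P[\tau>t]\,dt=\int_0^T\mathbb E\Psi(x,Z(t))\,dt\qquad\text{for all }T.$$

The left integrand is right-continuous. The right integrand is continuous for $t>0$, because $\Psi(x,\cdot)$ is bounded and almost everywhere continuous, and $Z(t)$ has a density. The integrands therefore agree for all $t>0$, which is (6).

If $x=y\mathbf 1$, then $\Theta=0$ wherever $\Psi\ne0$. This gives (7), and Lemma 1 then gives $R^\star$. ∎

## Appendix D. Proof of Proposition 1

By Tanaka's formula, $Z$ has the law of $(|\Xi_1|,\dots,|\Xi_n|)$, where $\Xi$ is the gradient diffusion on $\mathbb R^n$ with the Lipschitz potential $\Phi(|\xi_1|,\dots,|\xi_n|)$. Hence the semigroup $\widehat P_t$ of $Z$ preserves bounded continuous functions and is symmetric with respect to $m(dz)=e^{-2\Phi(z)}dz$.

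Let $v(t,z)=e^{-\gamma t+\Phi(z)}G(t,z)$. On the chamber $z_1>\dots>z_n>0$ we have $\partial_tG=\frac12\Delta G$, $\partial_i\Phi=\mu+U(n+1-2i)$ and $|\nabla\Phi|^2=2\gamma$. Thus $\partial_tv=\widehat{\mathcal A}v$ there. We check that the normal derivative of $v$ vanishes on each wall.

**The wall $z_i=z_{i+1}$.** The condition is $(\partial_i-\partial_{i+1}+2U)G=0$. This operator multiplies the integrand of (8) by $-(w_i-w_{i+1}-2U)$, which cancels a pole. The contour of $w_{i+1}$ can then be moved onto that of $w_i$ without crossing any pole. The integrand is now antisymmetric in these two variables, so the integral vanishes.

**The wall $z_n=0$.** The condition is $(\partial_n-A)G=0$. This operator cancels the denominator $w_n+A$. Move the contour of $w_n$ to the imaginary axis, again without crossing a pole. The integrand is odd in $w_n$, so the integral vanishes.

The extension of $v$ by permutations and sign changes therefore has a locally Lipschitz spatial gradient. For $t$ in a compact subset of $(0,\infty)$, both $v$ and its gradient grow at most exponentially. Itô's formula holds for such functions of a nondegenerate diffusion with bounded coefficients [14, §2.10]. It gives $v(T+t,\cdot)=\widehat P_Tv(t,\cdot)$ for $t>0$.

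**The initial condition.** By Cauchy's theorem, (8) does not depend on the admissible contours. For small $t$, take $a_i=(n+1-i)/\sqrt t$ and rescale $w$ by $\sqrt t$. The rational factor is uniformly bounded and tends to $2^n$. Thus

$$t^{n/2}G(t,\sqrt t\,\zeta)\to\prod_i2\phi_1(\zeta_i),\qquad |t^{n/2}G(t,\sqrt t\,\zeta)|\le Ce^{-\sum_i\zeta_i}.$$

So $v(t,\cdot)\,m$ converges to the unit mass at zero when tested against bounded continuous functions. For continuous $\psi$ of compact support, symmetry now gives

$$\int\psi\,v(T+t,\cdot)\,dm=\int(\widehat P_T\psi)\,v(t,\cdot)\,dm\ \longrightarrow\ \widehat P_T\psi(0)\qquad(t\to0).$$

Hence $Z(T)$ has law $v(T,\cdot)\,m$, as claimed. ∎

## Appendix E. Proof of Corollary 2.1

Start (3) at $\frac N2\mathbf 1$. By (7) and symmetry, shortage and overflow each have probability $h$. The union bound gives $1-P_N\le2h$.

For the other bound, we first show that the map $J$ of Appendix A preserves coordinatewise order. Let $y\le\tilde y$ and $\mathcal I=\{i:J(y)_i>J(\tilde y)_i\}$. For $i\in\mathcal I$ and $j\notin\mathcal I$,

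$$J(y)_i-J(y)_j>J(\tilde y)_i-J(\tilde y)_j.$$

So the flow from $i$ to $j$ is at least as large for $y$ as for $\tilde y$. Summing gives $\sum_{i\in\mathcal I}J(y)_i\le\sum_{i\in\mathcal I}J(\tilde y)_i$, which forces $\mathcal I=\emptyset$.

Each $Y_k$ is therefore nondecreasing in the independent coordinates of $\xi_1,\dots,\xi_m$. The event that all $Y_k\ge0$ is increasing, and the event that all $Y_k\le N\mathbf 1$ is decreasing. By Harris's inequality for product measures [15], the probability of their intersection is at most the product of their probabilities. Passing to the limit as in Appendix A gives $P_N\le(1-h)^2$. ∎

## Appendix F. Proof of Theorem 3 and Corollary 3.1

Order the coordinates as $z_{(1)}\ge\dots\ge z_{(n)}$, and put $z_{(n+1)}=0$. The gap $z_{(k)}-z_{(k+1)}$ occurs in $k$ coordinates and in $k(n-k)$ pairwise differences. Hence

$$2\Phi(z)=\sum_{k=1}^nr_k\big(z_{(k)}-z_{(k+1)}\big).$$

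For $\mu>0$, the invariant measure $m$ of Appendix D thus has total mass

$$\frac{n!}{\prod_kr_k}=\prod_{k=0}^{n-1}\frac1{2(\mu+kU)}.$$

Under its normalization $\bar m$, the gaps are independent exponentials with rates $r_k$, and their sum is $\max_iz_i$.

By Girsanov's theorem, all transition laws of $Z$ are equivalent to Lebesgue measure on the orthant. For such a process with an invariant probability, Doob's theorem [16, Theorem 4.2.1] gives convergence to that probability on every Borel set, from every starting point. Since $\Psi(x,\cdot)$ is bounded, letting $T\to\infty$ in (6) gives $\rho(x,\infty)=\int\Psi(x,z)\,\bar m(dz)$. This is (9), and taking $x=y\mathbf 1$ gives (10). Lemma 1 gives the statement about $R^\star$.

For the corollary, observe that

$$r_k-r_n=2(n-k)(kU-\mu),\qquad r_k-r_1=2(k-1)\big(\mu+(n-k-1)U\big).$$

The smallest rate $r$ is therefore attained only at $k=n$ if $U>\mu$, only at $k=1$ if $U<\mu$, and exactly at $k=1,n$ if $U=\mu$.

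If it is attained once, conditioning on the other summands gives

$$\mathbb P\Big[\sum_kE_k/r_k\ge y\Big]\sim e^{-ry}\prod_{r_k\ne r}\frac{r_k}{r_k-r}\qquad(y\to\infty).$$

For $U>\mu$, the product equals $\prod_{k=1}^{n-1}(kU+\mu)/(kU-\mu)$. If the smallest rate is attained twice, the same conditioning gives a tail asymptotic to $Cye^{-ry}$ with $C>0$. Setting each tail equal to $\delta$ and using $R^\star=ny$ proves the three statements. ∎
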